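# What Spatial Homogeneity Pursuit Estimates: The Minimum Spanning Tree Lasso as a Regression of Increments

Claude

*Autonomous unpublished manuscript*

## Abstract

The spatially clustered coefficient (SCC) estimator of Li and Sang fits one coefficient vector per location and fuses these vectors along a Euclidean minimum spanning tree. It is used with spatially dependent covariates, and also for relationships that are not clustered. We determine what it then estimates. Suppose that the locations are uniform on a square and the errors are Gaussian. Suppose also that the mean and the covariates satisfy a local rank condition and are either piecewise smooth or locally driven by Matérn fields of one smoothness below 1, those driving the covariates having a common law. We prove that SCC converges to the least-squares regression of infinitesimal increments of the mean on those of the covariates. Convergence holds at all but a vanishing fraction of the locations, uniformly over a polynomial range of tuning parameters. No sparsity or restricted eigenvalue condition is assumed. It follows that SCC is consistent in this sense under both simulation designs of Li and Sang, including the one whose coefficients are as rough as its covariates. For smooth fields the limit is a ratio of gradients, which equals the local slope of any functional relationship, such as a temperature–salinity curve.

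**Keywords:** Fused lasso; Infill asymptotics; Minimum spanning tree; Stochastic homogenization; Varying coefficient regression.

## 1. Introduction

Environmental data often consist of a single map of a response and of a few covariates. A regression with spatially varying coefficients then has several unknowns for every observation. If the covariates are continuous in space, very different coefficient surfaces give exactly the same mean. The regularization chooses among them, so the scientific meaning of a fitted surface depends on how it chooses.

Li and Sang (2019) proposed spatially clustered coefficient (SCC) regression, which penalizes coefficient differences along the minimum spanning tree (MST) of the locations. They adopted the tree for speed and designed the method for clustered coefficients. Two of their findings go beyond that design. SCC outperformed geographically weighted regression (GWR; Fotheringham, Brunsdon, and Charlton 2003) when the coefficients were Gaussian random fields without any clusters. It also gave a physically plausible slope between ocean temperature and salinity, although nothing forces that relationship to be piecewise linear.

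Their theory does not explain either finding, and they left the case of dependent covariates open. Their bounds require few jumps and a restricted eigenvalue condition, and the latter generally fails. Suppose the $k$th coefficient jumps across an edge with an endpoint $s_i$ of degree at most four. Perturbing that coefficient at $s_i$ alone gives a vector in the cone of their condition (6). The restricted eigenvalue is therefore at most $x_k(s_i)^2/n$.

Later work addresses different questions. Padilla et al. (2018) and Ortelli and van de Geer (2018) study denoising on trees, where there is no choice among coefficient surfaces to make. Huang and Sang (2025) prove partition consistency for a Bayesian spanning tree model, with clustered coefficients and covariates that are independent given the locations. Datta and Stein (2025) characterize when a constant slope between Gaussian fields can be estimated under infill sampling. On neighborhood graphs, the fusion penalty converges to continuum total variation (García Trillos and Slepčev 2016). We know of no result that identifies the limit of SCC without a clustered model.

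In this article we find that limit for uniformly sampled locations, under the smoothness and rank assumptions of Section 2. *SCC regresses infinitesimal increments of the mean on those of the covariates, by least squares.* It is thus a spatial counterpart of realized regression (Barndorff-Nielsen and Shephard 2004), although it never differences the data and its penalty is not quadratic. The effect comes from the geometry of the tree. We give an example in which a neighborhood graph fails to produce it, and another in which GWR fails.

Section 2 states the main theorem. Section 3 applies it to the simulation designs of Li and Sang, and Section 4 to smooth fields. Section 5 discusses its limitations. The remaining proofs are in the supplementary materials, which follow the discussion.

## 2. Methodology

### 2.1. SCC Model

Let $s_1,\dots,s_n$ be independent and uniform on $[0,1]^2$. We observe $x(s_i)\in\mathbb R^p$ and

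$$y(s_i)=\mu(s_i)+\epsilon_i ,$$

where the $\epsilon_i$ are independent $N(0,\sigma^2)$ variables and $\sigma\ge0$. The measurable fields $\mu$ and $x$ may be random and do not depend on $n$. The locations, the errors, and the collection of all fields are mutually independent.

Let $\mathbb E$ be the edge set of the Euclidean MST. The SCC estimator $\hat\beta$ is any minimizer of

$$\frac1n\sum_{i=1}^n\{y(s_i)-x(s_i)^{\mathrm T}\beta(s_i)\}^2+\lambda\sum_{(i,j)\in\mathbb E}|\beta(s_i)-\beta(s_j)|_1 . \tag{1}$$

### 2.2. Regression of Increments

We describe local variation through a driving field $Z$ with values in $\mathbb R^q$.

**Assumption 1.** One of the following holds.

- *Smooth case.* $Z(s)=s$, $q=2$, and $\nu=1$.
- *Rough case.* The components of $Z$ are independent, centered Gaussian fields with Matérn covariances of the same smoothness $\nu\in(0,1)$. Their variances, ranges, and geometric anisotropies may differ.

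**Assumption 2.** There are fields $g(s)\in\mathbb R^q$ and $\Gamma(s)\in\mathbb R^{q\times p}$ and a constant $\gamma>0$ such that, for almost every $s_0$, the following hold with probability one.

(a) On some neighborhood of $s_0$, the fields $g$ and $\Gamma$ are $\gamma$-Hölder and, uniformly in $s,s'$,

$$\begin{aligned}\mu(s')-\mu(s)&=g(s)^{\mathrm T}\{Z(s')-Z(s)\}+O(|s'-s|^{\nu+\gamma}),\\ x(s')-x(s)&=\Gamma(s)^{\mathrm T}\{Z(s')-Z(s)\}+O(|s'-s|^{\nu+\gamma}).\end{aligned}$$

(b) We have $x(s_0)\ne0$, and no nonzero $b$ satisfies both $x(s_0)^{\mathrm T}b=0$ and $\Gamma(s_0)b=0$.

(c) In the rough case, the components of $Z$ corresponding to nonzero rows of $\Gamma$ have a common law.

Part (a) says that $(\mu,x)$ is locally controlled by $Z$ in the sense of Gubinelli (2004). The neighborhoods and constants may be random, and jumps across fronts of zero area are allowed. Part (b) excludes local collinearity. In the smooth case it requires $p\le3$.

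Define the *increment regression coefficient* by

$$b^*(s)=\operatorname*{argmin}\big\{\,|g(s)-\Gamma(s)b|^2:\ x(s)^{\mathrm T}b=\mu(s)\,\big\}, \tag{2}$$

where $|\cdot|$ is the Euclidean norm. By (b), it is unique almost everywhere. Among the vectors that reproduce the mean at $s$, it leaves the smallest residual increments. When there is an intercept, the slopes solve an ordinary least-squares problem and the constraint determines the intercept.

### 2.3. Theoretical Properties

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. Fix a small $\eta>0$ and let*

$$\Lambda_n=\Big[\,n^{-\frac{2+\nu}{2+2\nu}+\eta},\ n^{-\eta}\Big].$$

*Then, with the supremum also taken over all minimizers of (1),*

$$\sup_{\lambda\in\Lambda_n}\ \frac1n\sum_{i=1}^n\min\big\{1,\ |\hat\beta(s_i)-b^*(s_i)|^2\big\}\longrightarrow0\quad\text{in probability.} \tag{3}$$

Because it is uniform, the theorem covers any data-driven choice of $\lambda$ within $\Lambda_n$. For $\eta<1/4$, this range contains the order $\sqrt{\log n/n}$ in the theory of Li and Sang. The limit is equivariant under invertible linear transformations of $x$, although the penalty is not.

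The mechanism is as follows. To follow a field with increments of size $h^\nu$ at distance $h$, a fit on the tree needs about $h^{-2}$ jumps of size $h^\nu$. This costs $h^{2\nu}+\lambda h^{\nu-2}$, which is smallest at $h\asymp\lambda^{1/(2+\nu)}$. Resetting the coefficients at a scale much larger than $h$ is negligible by comparison, because a large subtree is attached by few edges. Locally, SCC is therefore free to choose the vector $b$ for which $\mu-x^{\mathrm T}b$ is cheapest to follow. We prove that this cost obeys a law of large numbers and increases strictly with $|g-\Gamma b|$. The Euclidean norm arises from isotropy of the tree in the smooth case and from Gaussianity in the rough case.

## 3. The Simulation Studies Revisited

### 3.1. Clustered and Random Coefficients

Take $Z=(Z^{(1)},Z^{(2)})$ as in the rough case, where $Z^{(1)}$ has $p-1$ identically distributed components. Let

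$$x=(1,w^{\mathrm T})^{\mathrm T},\qquad w=H_1Z^{(1)},\qquad \mu=x^{\mathrm T}\beta^\circ,\qquad \beta^\circ=m+H_2Z^{(2)} . \tag{4}$$

Here $H_1$ and $H_2$ are constant matrices and $H_1$ is invertible. The field $m$ is Hölder, of a fixed order greater than $\nu$, near almost every point. It may depend on the covariates in any way.

**Corollary 1.** *Under (4), the convergence (3) holds with $b^*=\beta^\circ$.*

*Proof.* Write $b_-$ for the slopes in $b$. Expanding the product $x^{\mathrm T}\beta^\circ$ verifies Assumption 2, with

$$g-\Gamma b=\big(H_1^{\mathrm T}(\beta^\circ_--b_-),\ H_2^{\mathrm T}x\big).$$

Its norm is smallest when $b_-=\beta^\circ_-$, and the constraint then gives the true intercept. ∎

Li and Sang use exponential covariances, so $\nu=1/2$. Their Study 1 has piecewise constant $m$ and $H_2=0$. Their Study 2 has $m=0$ and $H_2=I$. SCC is therefore consistent under both designs, although in the second every true coefficient changes across every edge.

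### 3.2. Comparison With GWR

**Proposition 1.** *Under (4), let $p\ge2$, $m=0$, and $H_2=I$. Consider GWR at an interior point $s_0$, with weights $\exp(-|s_i-s_0|/\ell_n)$ and deterministic bandwidths satisfying $\ell_n\le1$ and $n\ell_n^2\to\infty$. Its slopes do not converge in probability to those of $\beta^\circ(s_0)$.*

In a small window, the intercept and the covariates fluctuate by comparable amounts. Their chance correlation does not disappear as the window shrinks. SCC avoids this problem by pooling increments over many small subtrees.

## 4. The Temperature–Salinity Relationship

### 4.1. The Limit for Smooth Fields

The smooth case of Theorem 1, with $g=\nabla\mu$ and $\Gamma=(0,\nabla w)$, gives the following result.

**Corollary 2.** *Let $x=(1,w)^{\mathrm T}$. Suppose that near almost every point $\mu$ and $w$ have $\gamma$-Hölder gradients and $\nabla w\neq0$. Then (3) holds with $\nu=1$, and the limiting slope is*

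$$b_2^*=\frac{\nabla\mu\cdot\nabla w}{|\nabla w|^2}. \tag{5}$$

Let $\mu$ be salinity and $w$ temperature. If $\mu=f(w)$ within a water mass, then $b_2^*=f'(w)$ there, whether or not $f$ is linear. In general, (5) vanishes where salinity is stationary in the direction of the temperature gradient. Under uniform sampling, this gives a model-free meaning to the zero contour that Li and Sang use to delimit a water mass.

If instead $\mu=\beta_1^\circ+\beta_2^\circ w$ with smooth coefficients, then

$$b_2^*-\beta_2^\circ=\frac{(\nabla\beta_1^\circ+w\nabla\beta_2^\circ)\cdot\nabla w}{|\nabla w|^2}.$$

This is zero for clustered coefficients. It is almost surely nonzero when $w,\beta_1^\circ,\beta_2^\circ$ are independent Matérn fields of a common smoothness above 1. For such independent fields, and over the tuning ranges of Theorem 1, SCC is thus consistent when the common smoothness is below 1 and inconsistent when it is above 1.

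### 4.2. Comparison With Neighborhood Graphs

**Proposition 2.** *In Corollary 2, let $w(s)$ be the first coordinate of $s$, $\mu=w^2/2$, and $\sigma=0$. Replace $\mathbb E$ in (1) by all pairs within distance $\ell_n$, where $\ell_n\to0$ and $\ell_n\sqrt n/(\log n)^{3/4}\to\infty$. Then there is no choice of $\lambda_n>0$ for which the estimator converges to $b^*$ in the loss used in (3).*

The choice of graph can therefore change the quantity being estimated.

## 5. Conclusions and Discussion

Under Assumptions 1 and 2 and uniform sampling, SCC has a simple target even when there are no clusters. This accounts for its success with random coefficient surfaces and gives its fitted slopes a differential interpretation.

Several questions remain. The loss in (3) is truncated, and we give no explicit rate. We have not shown that an unrestricted BIC search selects a value in $\Lambda_n$, or that the lower end of $\Lambda_n$ is sharp. Matérn smoothness exactly 1, covariates of unequal smoothness, and means rougher than the covariates are not covered. Finally, the proof uses uniform sampling. It does not apply directly to the depth-dependent design of the Atlantic data.

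## Supplementary Materials

### S.1. Conventions

We call the locations *sites*. We write $B(z,t)$ for an open disc and $|B|$ for area. Decreasing $\gamma$ if necessary, assume $\gamma<\nu$.

Fix an interior point $s_0$ at which Assumption 2 holds. A subscript 0 on a field denotes its value at $s_0$. Put

$$b_0=b^*(s_0),\qquad a_0=g_0-\Gamma_0b_0,\qquad \tau_0=\lambda/|x_0|_\infty .$$

For large $L$, let $U=B(s_0,1/L)$, and let $\Omega_L$ be the following event:

- On $U$, the remainder constants in Assumption 2(a) and the $\gamma$-Hölder norms of $\mu,x,g,\Gamma$ are at most $L$.
- We have $|x_0|_\infty\ge1/L$, and $|x_0^{\mathrm T}b|+|\Gamma_0b|\ge|b|/L$ for all $b$.

Since $P(\Omega_L)\to1$, we fix $L$ and make all statements about $\mu$ and $x$ on $\Omega_L$. Positive constants $c,C$ may depend on $L$.

The probability that $U$ contains $k$ sites is at most $C$ times the Poisson probability with the same mean. Indeed, the ratio is $P\{\mathrm{Poi}(n-n|U|)=n-k\}/P\{\mathrm{Poi}(n)=n\}$. To show that a probability tends to zero, we may therefore take the sites in $U$ from a planar Poisson process of intensity $n$. Our estimates hold whatever finite set of sites lies outside $U$.

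**Scales.** Given $\lambda\in\Lambda_n$, let $h$ be the power of 2 with $h^{2+\nu}\le\lambda<(2h)^{2+\nu}$. There are $O(\log n)$ such values. Both $h$ and

$$\zeta=(nh^{2+2\nu})^{-1/2}$$

are $O(n^{-\eta/3})$. Let $\alpha$ be the absolute constant of Lemma 2, let $\delta=n^{-\kappa}$, and set

$$r=h/\delta,\quad \rho=r/\delta,\quad \rho'=\rho\,\delta^{-5/\alpha},\quad R=\rho'\delta^{-k_0},\quad R'=R\,\delta^{-2/\alpha},$$

$$d_1=\delta^{1/\gamma},\qquad d_2=\delta^{1/8}d_1,\qquad d_3=\delta^{1/4}d_1 .$$

Here $k_0=5$ in the smooth case and $k_0=5/(1-\nu)$ in the rough case.

We use finitely many inequalities stating that a positive power of $h$ or $\zeta$ is smaller than a power of $\delta$. Their exponents depend only on $\nu$ and $\gamma$. We choose $\kappa=\kappa(\nu,\gamma,\eta)>0$ so small that all of them hold. In particular, $R'\le\delta d_3$.

**Probability notation.** An event has *overwhelming probability* if it fails with probability $O(n^{-k})$ for every $k$. We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le n^cY$ with overwhelming probability for every $c>0$. Such bounds survive a union over polynomially many cases.

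Poisson and Gaussian tail bounds give two facts that we use freely. With overwhelming probability, every disc or square in $U$ of diameter $t\ge h/\log^4n$ contains between $cnt^2$ and $Cnt^2$ sites. Also, for $t\ge h$, the increments of $Z$, $\mu$, and $x$ over distances at most $t$ in $U$ are uniformly $O_\prec(t^\nu)$.

### S.2. Geometry of the Tree

The use of percolation circuits to control the planar MST goes back to Alexander (1996) and Aizenman et al. (1999). Lemmas 2 and 3 are variants of their estimates, which we prove in the form we need.

Draw the tree with straight edges. These edges do not cross, degrees are at most six, and the open disc having an edge as its diameter contains no site. Let $O_\ell$ be the union of the open discs of radius $\ell/2$ around the sites. Call $O_\ell$ *occupied* and the complement of its closure *vacant*.

**Lemma 1.** *If two points of the drawn tree lie in one component of $O_\ell$, the tree arc between them lies in $O_\ell$. An edge contained in $O_\ell$ is shorter than $\ell$.*

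*Proof.* By the empty disc property, the site nearest to a point of an edge is an endpoint of that edge. An occupied point is therefore joined to that endpoint by an occupied segment. Taking the midpoint proves the second claim. Two sites in one component are joined by a chain of steps shorter than $\ell$. By the cut property, every edge on their tree path is then shorter than $\ell$. ∎

We use the Harris–FKG and BK inequalities for Poisson processes (Meester and Roy 1996, Chapter 2). The first says that increasing events are positively correlated. The second bounds the probability of disjoint occurrence of increasing local events by the product of their probabilities.

We also use Theorem 1 of Köhler-Schindler and Tassion (2023). It provides an increasing homeomorphism $\psi$ of $[0,1]$ with the following property. In every positively associated bond percolation on $\mathbb Z^2$ that is invariant under the lattice symmetries, a rectangle $[-14j,14j]\times[-j,j]$ satisfies

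$$P(\text{long crossing})\ge\psi\{P(\text{short crossing})\}. \tag{S1}$$

Inequality (S1) also holds for the occupied and the vacant set, at every $\ell$ and every scale. To see this, declare a bond of a fine lattice open when it lies in the set, and let the mesh tend to zero. Both sets are open, so the crossing probabilities converge.

Crossing probabilities are continuous in $\ell$. Almost surely, a rectangle has either an occupied crossing in one direction or a vacant crossing in the other, and not both. If an occupied crossing probability at scale $u$ is bounded away from 1 and $nu^2\to\infty$, then $\ell/u\to0$, since otherwise the rectangle would be covered.

In a rooted tree, a *branch* is a site together with all its descendants. Two branches are nested or disjoint.

**Lemma 2.** *There are absolute constants $\alpha\in(0,1]$ and $C$ with the following property. For $Cn^{-1/2}\le t<t'$, there is an event $G(z,t,t')$ that is determined by the Poisson sites in $B(z,t')$ and has probability at least $1-C(t/t')^\alpha$. On this event, whatever sites lie outside $B(z,t')$:*

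*(i) tree paths between sites of $B(z,t)$ stay in $B(z,t')$;*

*(ii) if the root is outside $B(z,t')$, the sites of $B(z,t)$ lie in one branch contained in $B(z,t')$.*

*Proof.* For $u\ge t$, write $\square_j=z+[-ju,ju]^2$. Choose $\ell$ so that a square of side $u$ has an occupied crossing with probability $1/2$. Consider the event that there are an occupied circuit in $\square_3\setminus\square_2$, a vacant circuit in $\square_5\setminus\square_4$, and an occupied circuit in $\square_7\setminus\square_6$, each surrounding $z$.

By (S1), FKG, and independence between the three annuli, this event has probability at least $\psi(1/2)^{12}$. It depends only on the sites in $\square_8\setminus\square_1$. Let $G$ be the event that it occurs for some $u=8^jt$, $j\ge0$, with $\square_8\subset B(z,t')$. These trials are independent, which gives the probability bound.

A tree path between sites of $B(z,t)$ cannot meet the vacant circuit. Otherwise it would contain an arc with both ends on the inner occupied circuit that leaves $O_\ell$, contradicting Lemma 1. This proves (i). Likewise, a tree path between sites outside $B(z,t')$ cannot meet the vacant circuit. The last common ancestor of the sites of $B(z,t)$ lies inside that circuit. It therefore has no descendant outside $B(z,t')$, which proves (ii). ∎

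**Lemma 3.** *Let $t\in\{h,r\}$. With overwhelming probability, edges with an endpoint in $B(s_0,3d_1)$ are shorter than $t$, and edges can be deleted so that:*

*(i) every component meeting $B(s_0,3d_1)$ has diameter at most $t$;*

*(ii) every disc of radius $t$ contains endpoints of $O(\log^6n)$ deleted edges.*

We call these components *$t$-pieces*.

*Proof.* Put $u=t/\log^3n$. By the empty disc property, all edges with an endpoint in $B(s_0,5d_1)$ are shorter than $u/2$. Cover $B(s_0,4d_1)$ by a grid of tiles $\square_1$ of side $2u$, with concentric squares $\square_j$ as above. For a small constant $\pi_0>0$, choose $\ell$ so that a $14u\times u$ rectangle has a long occupied crossing with probability $1-\pi_0$.

Call a tile *tame* if both of the following hold:

- There are occupied circuits around it in $\square_3\setminus\square_2$ and $\square_7\setminus\square_6$, joined by an occupied path in $\square_7$.
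- There are fewer than $K$ disjoint chains of sites in $\square_6$, with steps shorter than $\ell$, from $\square_4$ to the outside of $\square_5$.

Nine rectangle crossings imply the first property, so it fails with probability at most $9\pi_0$. A short vacant crossing has probability $\pi_0$. Hence $\square_5\setminus\square_4$ contains a vacant circuit with probability at least $\psi(\pi_0)^4$. By BK, the second property fails with probability at most $\{1-\psi(\pi_0)^4\}^K$. Choose $K$ to make this at most $\pi_0$.

For a tame tile, Menger's theorem gives fewer than $K$ sites of $\square_6$ that meet all such chains. Delete the tree edges at these sites, for every tame tile. This gives (ii).

By Lemma 1, a tree path from a tame tile to the outside of its $\square_7$ contains such a chain. A component that meets a tame tile therefore has diameter $O(u)$. Any other component moves through neighboring tiles that are not tame.

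Tameness depends only on the sites in $\square_8$. A path of $j$ distinct tiles that are not tame, starting from a given tile, thus exists with probability at most $8^j(10\pi_0)^{cj}$, with $c$ absolute. Take $\pi_0$ small and $j=\lceil\log^2n\rceil$. With overwhelming probability, all the components in (i) then have diameter $O(u\log^2n)\le t$. ∎

### S.3. The Cost of Following a Scalar Field

For a set $B$, let $\|f\|_B^2=n^{-1}\sum_{s_i\in B}f(s_i)^2$. Let $\mathrm{TV}_B(u)$ be the sum of $|u(s_i)-u(s_j)|_1$ over tree edges with both ends in $B$. Define

$$\Phi_B(f,\tau)=\min_u\ \{\|f-u\|_B^2+\tau\,\mathrm{TV}_B(u)\}.$$

The following properties are immediate.

- $\Phi_B$ is increasing and superadditive in $B$.
- It is convex in $f$ and unchanged when a constant is added to $f$.
- The minimizer lies between the extreme values of $f$ on the sites of $B$.
- $\sqrt{\Phi_B}$ is 1-Lipschitz in $f$ for $\|\cdot\|_B$.
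- For $0\le t\le1$, we have $t^2\Phi_B(f,\tau)\le\Phi_B(tf,\tau)\le t\Phi_B(f,\tau)$ and $t\Phi_B(f,\tau)\le\Phi_B(f,t\tau)\le\Phi_B(f,\tau)$.

For $a\in\mathbb R^q$, let $S_a$ be the spectral density of $a^{\mathrm T}Z$ in the rough case, and let $S_a=|a|^2$ in the smooth case.

The next lemma extracts an effective cost from nearly additive cell problems, as in stochastic homogenization (Dal Maso and Modica 1986). It does not require the tree to have a scaling limit.

**Lemma 4.** *There is a nonrandom function $F(a,\tau)$, depending on $n$ and $h$, such that for each fixed $M$ the following hold uniformly over $|a|,|a'|\le M$ and $\tau,\tau'\in[h^{2+\nu}/M,\,Mh^{2+\nu}]$.*

*(i) For each fixed square $Q\subset B(s_0,2d_1)$ with side in $[R,2R]$,*

$$\Phi_Q(a^{\mathrm T}Z,\tau)=|Q|\{F(a,\tau)+O_\prec(\delta h^{2\nu})\}.$$

*(ii) We have $c|a|^2h^{2\nu}\le F(a,\tau)\prec h^{2\nu}$ and*

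$$F(a,\tau)-F(a',\tau')\prec h^{2\nu}\big(|a-a'|+|\tau'/\tau-1|\big).$$

*(iii) If $S_{a'}\le\vartheta^2S_a$ with $0\le\vartheta\le1$, then $F(a',\tau)\le\vartheta F(a,\tau)$.*

*Proof.* First fix $a$ and $\tau$. Put $f=a^{\mathrm T}Z$ and $\Phi_B=\Phi_B(f,\tau)$.

*Step 1: a crude bound.* On each $h$-piece, let $u$ equal one of the values of $f$ there. All errors and jumps are $O_\prec(h^\nu)$. By Lemma 3, simultaneously for all $B\subset B(s_0,3d_1)$,

$$\Phi_B\prec h^{2\nu}|B^{+}|, \tag{S2}$$

where $B^{+}$ is the $h$-neighborhood of $B$.

*Step 2: near additivity.* Define a measure $\mathcal E$ by placing mass $\Phi_P$ at one site of each $r$-piece $P$. Let $B$ be a disc or square of diameter $t\ge\rho$. Superadditivity, and gluing the minimizers on the pieces, give

$$\sum_{P\subset B}\Phi_P\le\Phi_B\le\sum_{P\cap B\ne\emptyset}\Phi_P+O_\prec(\tau r^\nu t^2/r^2).$$

Pieces that meet both $B$ and its complement lie within $r$ of $\partial B$. By (S2), their total cost is $O_\prec(h^{2\nu}rt)$. Since $h/r=r/\rho=\delta$, we obtain

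$$\Phi_B-\mathcal E(B)\prec\delta h^{2\nu}t^2 .$$

Moreover, $(\pi\rho^2)^{-1}\int_Q\mathcal E\{B(z,\rho)\}\,dz$ differs from $\mathcal E(Q)$ by at most the mass within $\rho$ of $\partial Q$. That mass is $O_\prec(h^{2\nu}\rho R)$. Hence

$$\Phi_Q=\int_Q\frac{\Phi_{B(z,\rho)}}{\pi\rho^2}\,dz+O_\prec(\delta h^{2\nu}R^2). \tag{S3}$$

*Step 3: localization.* Suppose that $\xi(z)$ depends only on the sites in $B(z,\rho')$ and has $L^k$ norm at most $C_k\bar\xi$ for every $k$. Then

$$\int_Q\{\xi(z)-E\xi(z)\}\,dz\prec\bar\xi R\rho'\le\bar\xi\delta^5R^2. \tag{S4}$$

Indeed, split $Q$ into squares with side between $2\rho'$ and $4\rho'$. The integrals over these squares form four families of independent variables. Apply the Marcinkiewicz–Zygmund inequality to each family, with arbitrarily high moments.

Let $\varphi(z)$ be the integrand of (S3), computed with the MST of the sites in $B(z,\rho')$ alone. Define

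$$F(a,\tau)=E\varphi(z),$$

which does not depend on $z$.

By the cut property, an edge of the full tree with both ends in $B(z,\rho')$ belongs to the local tree. On $G(z,\rho,\rho')$, the two trees therefore have the same paths between sites of $B(z,\rho)$, and the two integrands agree. By Lemma 2 and (S4), this event fails on a subset of $Q$ of area $O_\prec(\delta^5R^2)$. Taking $u$ constant shows that both integrands are $O_\prec(\rho^{2\nu})$, and $\rho^{2\nu}\le\delta^{-4}h^{2\nu}$. Thus

$$\Phi_Q=Y^2+O_\prec(\delta h^{2\nu}R^2),\qquad Y=\Big(\int_Q\varphi(z)\,dz\Big)^{1/2}. \tag{S5}$$

By (S2), $Y\prec h^\nu R$.

*Step 4: averaging over the field.* In the rough case, condition on the sites. Then $Y$ is a 1-Lipschitz function of the Gaussian array

$$W(z,i)=f(s_i)-f(z),\qquad z\in Q,\quad s_i\in B(z,\rho),$$

for the squared norm $(n\pi\rho^2)^{-1}\int_Q\sum_iW(z,i)^2dz$.

At distance $t\le2$, a Matérn covariance has variogram $O(t^{2\nu})$ and Hessian $O(t^{2\nu-2})$. Use the first bound when $|z-z'|\le4\rho$ and the second otherwise. This gives

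$$|\mathrm{cov}\{W(z,i),W(z',j)\}|\le C\rho^2(\rho+|z-z'|)^{2\nu-2}.$$

By Schur's test, the covariance operator has norm at most $C\rho^2R^{2\nu}$. Gaussian concentration yields

$$Y-\{E(Y^2\mid\text{sites})\}^{1/2}\prec\rho R^\nu=\delta^{-2}(h/R)^{1-\nu}h^\nu R\le\delta h^\nu R .$$

Therefore $Y^2=E(Y^2\mid\text{sites})+O_\prec(\delta h^{2\nu}R^2)$. In the smooth case this is trivial.

Now apply (S4) to $\xi(z)=E\{\varphi(z)\mid\text{sites}\}$. This variable is at most $C\rho^{2\nu}$ times the number of sites in $B(z,\rho)$ divided by $n\rho^2$, so we may take $\bar\xi=\rho^{2\nu}$. Together with (S5), this proves (i) for fixed $(a,\tau)$.

By (S2), it follows that $F\prec h^{2\nu}$. Convexity on $|a|\le2M$ and the scaling bound in $\tau$ give the Lipschitz estimate in (ii). A net of polynomial size then makes (i) uniform.

*Step 5: the lower bound.* By scaling, it suffices to take $|a|=1$. Choose a constant $K$ with $P\{G(z,h,Kh)\}\ge1/2$. Pack $c\rho^2/h^2$ disjoint discs $B(z_j,Kh)$ into $B(z,\rho)$.

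Let $\varsigma_j$ be the empirical standard deviation of $f$ over the sites of $B(z_j,h)$. With probability tending to one, that disc contains at least $nh^2$ sites and $E(\varsigma_j^2\mid\text{sites})\ge ch^{2\nu}$. The conditional fourth moment is at most three times the square of the second. By the Paley–Zygmund inequality, $\varsigma_j\ge ch^\nu$ with conditional probability at least $c$.

Suppose also that $G(z_j,h,Kh)$ holds. If $u$ oscillates by at least $\varsigma_j/2$ on $B(z_j,h)$, its penalty on $B(z_j,Kh)$ is at least $\tau\varsigma_j/2$. Otherwise its squared error is at least $h^2\varsigma_j^2/4$. Each disc thus has expected cost at least $ch^{2+2\nu}$. Superadditivity gives $F\ge ch^{2\nu}$.

*Step 6: comparison.* In the smooth case, rotation invariance of the Poisson process shows that $F$ depends on $a$ only through $|a|$. Scaling then gives (iii). In the rough case, $\vartheta a^{\mathrm T}Z$ has the law of $a'^{\mathrm T}Z$ plus an independent centered Gaussian field with spectral density $\vartheta^2S_a-S_{a'}$. Jensen's inequality gives $F(a',\tau)\le F(\vartheta a,\tau)\le\vartheta F(a,\tau)$. ∎

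### S.4. Local Bounds for the SCC Objective

Write

$$J_B(\beta)=\|\mu-x^{\mathrm T}\beta\|_B^2+\lambda\,\mathrm{TV}_B(\beta),\qquad F_0=F(a_0,\tau_0),\qquad \chi(D)=\min(D,D^2).$$

From now on, a *cell* is a square of a fixed grid of side $R$ that meets $B(s_0,d_1)$. On every cell, $\mu,x,g,\Gamma$ are within $C\delta$ of their values at $s_0$. Put $\theta=\delta(R/R')^2$.

**Lemma 5.** *For a cell $Q$ and any $\beta$, let $D=\max|\beta(s_i)-b_0|$ and $\omega=\max|\beta(s_i)-\beta(s_j)|$, both over sites of $Q$. Uniformly in $Q$ and $\beta$,*

$$J_Q(\beta)+\theta\lambda\omega\ \ge\ R^2\{F_0+ch^{2\nu}\chi(D)-O_\prec(\delta h^{2\nu})\}.$$

*Proof.* Since $F_0\prec h^{2\nu}$, we may assume that the left side is at most $\delta^{-1}R^2h^{2\nu}(1+D)$. By the choice of $\kappa$, this implies $\omega\le h^{\nu/2}(1+D)$. It also implies that $|\mu-x^{\mathrm T}\beta|\le\delta(1+D)$ at some site of $Q$.

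Choose a site $z$ attaining $D$, and put $b=\beta(z)$. The two bounds just obtained give $|\mu_0-x_0^{\mathrm T}b|\le C\delta(1+D)$. So there is $b'$ with $x_0^{\mathrm T}b'=\mu_0$ and $|b'-b|\le C\delta(1+D)$. Set

$$a=g(z)-\Gamma(z)b,\qquad a'=g_0-\Gamma_0b' .$$

Then $|a-a'|\le C\delta(1+D)$. Since $b_0$ solves (2), orthogonality gives

$$e_0:=|a'|^2-|a_0|^2=|\Gamma_0(b'-b_0)|^2\ge c|b'-b_0|^2. \tag{S6}$$

Let $u=x(z)^{\mathrm T}(\beta-b)$, so that $\mathrm{TV}_Q(u)\le|x(z)|_\infty\mathrm{TV}_Q(\beta)$. By Assumption 2(a), on the sites of $Q$,

$$\mu-x^{\mathrm T}\beta=\text{constant}+a^{\mathrm T}Z-u+O_\prec\{(1+D)R^{\nu+\gamma}+R^\nu\omega\}.$$

The remainder is $O_\prec\{(1+D)\delta h^\nu\}$.

Let $t=\min(1,D_1/D)$, where $D_1\ge1$ is a constant chosen below. Then $t(1+D)$, $ta$, and $ta'$ are bounded. Moreover,

$$tJ_Q(\beta)\ge\|t(\mu-x^{\mathrm T}\beta)\|_Q^2+\frac{\lambda}{|x(z)|_\infty}\mathrm{TV}_Q(tu).$$

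The Lipschitz property of $\sqrt{\Phi_Q}$ and Lemma 4(i) and (ii) now give

$$tJ_Q(\beta)\ge R^2\{F(ta',\tau_0)-O_\prec(\delta h^{2\nu})\}. \tag{S7}$$

Let $S_*$ be the common spectral density in Assumption 2(c), or that of any component if $\Gamma=0$. Let $S_*=1$ in the smooth case. Matérn spectral densities of equal smoothness are comparable, so $c|v|^2S_*\le S_v\le C|v|^2S_*$ for every $v\in\mathbb R^q$. By Assumption 2(c), $S_{a'}-S_{a_0}=e_0S_*$.

Suppose first that $D>D_1$. By (S6), $|ta'|\ge cD_1$, with $c$ independent of $D_1$. Fix $D_1$ so large that $|ta'|\ge1$ and $S_{a_0}\le S_{ta'}/4$. Lemma 4 gives

$$F(ta',\tau_0)-F_0\ge\tfrac12F(ta',\tau_0)\ge ch^{2\nu}.$$

This absorbs the error in (S7). Dividing by $t=D_1/D$ proves the claim.

Suppose now that $D\le D_1$, so that $t=1$. If $a'\ne0$, then $S_{a_0}\le(1-ce_0/|a'|^2)S_{a'}$. Lemma 4 gives

$$F(a',\tau_0)-F_0\ge\frac{ce_0}{2|a'|^2}F(a',\tau_0)\ge ce_0h^{2\nu}.$$

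The final bound is trivial if $a'=0$. By (S6), $e_0\ge cD^2-C\delta$, and (S7) completes the proof. ∎

**Lemma 6.** *Let $A$ be a set of sites in $B(s_0,d_1)$ that meets $N_A$ cells. There is $\tilde\beta$ on $A$ with $|\tilde\beta-b_0|_1\le1$ and, uniformly in $A$,*

$$J_A(\tilde\beta)\le N_AR^2F_0+O_\prec(\delta h^{2\nu}d_1^2).$$

*Proof.* Choose $k$ with $|x_k(s_0)|=|x_0|_\infty$, and let $\mathbf e_k$ be the $k$th unit vector. Define

$$\bar b(s)=b_0+\mathbf e_k\frac{\mu(s)-x(s)^{\mathrm T}b_0}{x_k(s)},\qquad a(s)=g(s)-\Gamma(s)\bar b(s).$$

Then $x^{\mathrm T}\bar b=\mu$. Both functions are $\gamma$-Hölder near $s_0$, with $\bar b(s_0)=b_0$ and $a(s_0)=a_0$. Let $a_Q$ be the value of $a$ at the center of the cell $Q$.

Partition $A$ into its intersections $P$ with the $r$-pieces. Choose $z_P\in P$, and assign $P$ to the cell $Q$ containing $z_P$. Let $u_P$ attain $\Phi_P(a_Q^{\mathrm T}\{Z-Z(z_P)\},\tau_0)$, so that $u_P\prec r^\nu$. On $P$, set

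$$\tilde\beta=\bar b(z_P)+\mathbf e_k\,u_P/x_k(z_P).$$

Then $\tilde\beta-b_0=o(1)$, and

$$\mu-x^{\mathrm T}\tilde\beta=a_Q^{\mathrm T}\{Z-Z(z_P)\}-u_P+O_\prec(r^{\nu+\gamma}+R^\gamma r^\nu+r^{2\nu}).$$

The remainder is $O_\prec(\delta h^\nu)$. Also $\lambda\mathrm{TV}_P(\tilde\beta)\le(1+C\delta)\tau_0\mathrm{TV}_P(u_P)$.

The sets assigned to $Q$ lie in the concentric square of side $R+2r$. By superadditivity, Lemma 4, and the Cauchy–Schwarz inequality, their costs $J_P(\tilde\beta)$ sum to at most $R^2\{F_0+O_\prec(\delta h^{2\nu})\}$.

Finally, $O_\prec(d_1^2/r^2)$ edges join different sets $P$, and each carries a jump of size $O_\prec(r^\nu)$. They contribute $O_\prec(\lambda r^{\nu-2}d_1^2)=O_\prec(\delta h^{2\nu}d_1^2)$. ∎

**Lemma 7.** *Let $A\subset B(s_0,d_1)$ be a branch determined by the sites. Uniformly over $\Delta:A\to\mathbb R^p$,*

$$\frac1n\sum_{s_i\in A}\epsilon_i\,x(s_i)^{\mathrm T}\Delta(s_i)\prec\zeta\{h^\nu\|x^{\mathrm T}\Delta\|_A+\lambda\mathrm{TV}_A(\Delta)\}.$$

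*Proof.* Condition on the sites and the fields. The $h$-pieces divide $A$ into $O_\prec(h^{-2})$ connected sets $P$, each with at most $Cnh^2$ sites. Let $\Pi$ be the orthogonal projection onto the span of the vectors $x_k1_P$. A chi-squared bound gives

$$\|\Pi\epsilon\|_A\prec(nh^2)^{-1/2}=\zeta h^\nu,$$

which handles the contribution of $\Pi\epsilon$.

On $P$, the function $\Delta_k$ is a constant plus the sum, over the edges $e$ of $P$, of its jump across $e$ times $1_{P_e}$. Here $P_e$ is the part of $P$ below $e$. The constants contribute nothing against $(I-\Pi)\epsilon$. Each variable $n^{-1}\{(I-\Pi)\epsilon\}^{\mathrm T}(x_k1_{P_e})$ is centered Gaussian, with standard deviation at most $Ch/\sqrt n\le C\zeta\lambda$. A union bound finishes the proof. ∎

### S.5. Proof of Theorem 1

*Step 1: choosing a branch.* Root the tree outside $B(s_0,2d_1)$. Let $z_1=s_0$ and $z_2=s_0+(3d_2,0)$. With probability tending to one, the events $G(z_1,2d_3,d_2)$, $G(z_2,2d_3,d_2)$, and $G(s_0,4d_2,d_1)$ all occur.

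The first two events give disjoint branches $A_1,A_2$, with $A_j$ containing all sites of $B(z_j,2d_3)$. Let $v$ be their last common ancestor, and let $A$ be the branch of $v$. The third event gives $A\subset B(s_0,d_1)$. A path from $v$ into $A_1$ and a path from $v$ into $A_2$ share no edge.

Call a cell $Q$ with center $z_Q$ *good* if $G(z_Q,R,R')$ occurs. Its sites then lie in a branch $C_Q\subset B(z_Q,R')$. A cell fails to be good with probability $O(\delta^2)$. By Markov's inequality, with probability $1-O(\delta\log n)$, at most $\delta d_1^2/R^2$ cells fail, simultaneously for all $h$.

Let $\mathcal Q$ be the set of good cells containing a site of $A$, and let $N$ be their number. For $Q\in\mathcal Q$, we have $C_Q\subset A$, because the two branches intersect and $A$ has the larger diameter.

Let $V$ be the total variation of $\hat\beta$ over the edges of $A$ that lie in none of these $C_Q$. Let $D_Q$ and $\omega_Q$ be the quantities of Lemma 5 for $\hat\beta$, and put

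$$I=J_A(\hat\beta)-\lambda V,\qquad \Psi=R^2\sum_{Q\in\mathcal Q}\chi(D_Q).$$

*Step 2: a lower bound.* We have $\sum_{\mathcal Q}J_Q(\hat\beta)\le I$ and $\omega_Q\le\mathrm{TV}_{C_Q}(\hat\beta)$. Each edge lies in at most $C(R'/R)^2$ of the branches $C_Q$. Summing Lemma 5 gives

$$(1+C\delta)I\ge NR^2F_0+ch^{2\nu}\Psi-O_\prec(\delta h^{2\nu}d_1^2). \tag{S8}$$

*Step 3: the value at $v$.* For $j=1,2$, choose a good cell $Q_j\subset B(z_j,2d_3)$, and follow the path from $v$ to one of its sites. Once this path enters a branch $C_Q$, it stays there. So each of its edges either is counted in $V$, or lies in some $C_Q$ and within $2R'$ of $Q_j$.

Let $W(Q_j)$ be the variation of $\hat\beta$ over all edges of the second kind. Since the two paths share no edge,

$$2|\hat\beta(v)-b_0|_1\le V+\sum_{j=1}^2\{W(Q_j)+\sqrt p\,D_{Q_j}\}.$$

There are at least $d_3^2/R^2$ choices for each $Q_j$. Averaging over them, and using $D\le1+\chi(D)$, we obtain

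$$\begin{aligned}\lambda|\hat\beta(v)-b_0|_1&\le\tfrac12\lambda V+C(R'/d_3)^2I+C\lambda d_3^{-2}(\Psi+d_1^2)\\ &\le\tfrac12\lambda V+\delta I+\delta h^{2\nu}(\Psi+d_1^2).\end{aligned} \tag{S9}$$

The last step uses $\lambda\le8h^{2\nu}h^{2-\nu}$ and the choice of $\kappa$.

*Step 4: optimality.* Replace $\hat\beta$ on $A$ by the function $\tilde\beta$ of Lemma 6. Only one edge joins $A$ to the rest of the tree, so minimality in (1) gives

$$J_A(\hat\beta)\le J_A(\tilde\beta)+\lambda|\hat\beta(v)-\tilde\beta(v)|_1+\frac2n\sum_{s_i\in A}\epsilon_i\,x(s_i)^{\mathrm T}\{\hat\beta(s_i)-\tilde\beta(s_i)\}.$$

By Lemma 7 and $\zeta\le\delta^2d_1^2$, the last term is at most $\delta\{h^{2\nu}d_1^2+J_A(\hat\beta)+J_A(\tilde\beta)\}$. Also $N_A\le N+\delta d_1^2/R^2$ and $\lambda\le\delta h^{2\nu}d_1^2$. Lemma 6 and (S9) now give

$$(1-\delta)(I+\lambda V)\le NR^2F_0+\tfrac12\lambda V+\delta I+\delta h^{2\nu}\Psi+O_\prec(\delta h^{2\nu}d_1^2).$$

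The term $\frac12\lambda V$ is absorbed on the left. Compare what remains with (S8), using $NR^2F_0\prec h^{2\nu}d_1^2$. The leading terms cancel, and on the events of Step 1,

$$\Psi\prec\delta d_1^2 .$$

All bounds used are uniform over $\lambda\in\Lambda_n$ and over minimizers.

*Step 5: conclusion.* Every site of $B(s_0,d_3)$ lies in a cell of $\mathcal Q$ or in a cell that is not good. Hence, on the same events,

$$\frac1{nd_3^2}\sum_{s_i\in B(s_0,d_3)}\min\{1,|\hat\beta(s_i)-b_0|^2\}\le C\,\frac{\Psi+\delta d_1^2}{d_3^2}\prec\delta^{1/2}.$$

The function $b^*$ is continuous at $s_0$, and $d_3$ depends on neither $s_0$ nor $L$. Returning to the original design and letting $L\to\infty$, we find that

$$X_n(s_0):=\sup_{\lambda\in\Lambda_n}\frac1{\pi nd_3^2}\sum_{s_i\in B(s_0,d_3)}\min\{1,|\hat\beta(s_i)-b^*(s_i)|^2\}$$

tends to zero in probability for almost every $s_0$.

This variable is at most a normalized binomial count, so its second moment is bounded uniformly in $n$ and $s_0$. Consequently $E\int_{[0,1]^2}X_n(s_0)\,ds_0\to0$. At least a quarter of each disc $B(s_i,d_3)$ lies in the square. The left side of (3) is therefore at most $4\int X_n(s_0)\,ds_0$. ∎

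### S.6. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Write $\langle\cdot,\cdot\rangle$ for empirical covariance under the normalized GWR weights. Let $\phi$ be a nonzero smooth bump with small support around the origin, and put $\phi_n(s)=\ell_n^\nu\phi\{(s-s_0)/\ell_n\}$.

The Sobolev norm of $\phi_n$ of order $1+\nu$ is bounded in $n$. That norm is equivalent to the Cameron–Martin norm of a Matérn field of smoothness $\nu$. Any such field can therefore be written as $c_n\xi\phi_n$ plus a field independent of $\xi$, where $\xi\sim N(0,1)$ and $\inf_nc_n>0$.

Since $n\ell_n^2\to\infty$, we have $\langle\phi_n,\phi_n\rangle\ge c\ell_n^{2\nu}$ with probability tending to one. The variogram bound gives $\operatorname{tr}\langle w,w\rangle=O_P(\ell_n^{2\nu})$. Applying the decomposition to $w_1$, and using the bounded density of $\xi$, gives $\ell_n^{2\nu}/|\langle w_1,\phi_n\rangle|=O_P(1)$. Thus

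$$v_n=\langle w,w\rangle^{-1}\langle w,\phi_n\rangle\quad\text{satisfies}\quad1/|v_n|=O_P(1).$$

Now apply the decomposition to the intercept field. GWR is linear in the response, so its slope error is $c_n'\xi'v_n+v_n'$, where $\xi'\sim N(0,1)$ is independent of $(v_n,v_n')$. This cannot tend to zero in probability. ∎

*Proof of Proposition 2.* Let

$$T_n(u)=n^{-2}\ell_n^{-3}\sum_{i,j:\,|s_i-s_j|\le\ell_n}|u(s_i)-u(s_j)|,\qquad c_0=\int_{|z|\le1}|z_1|\,dz .$$

For smooth $u$, a Taylor expansion gives $E\,T_n(u)\to c_0\int|\nabla u|$. Under the stated condition on $\ell_n$, Theorem 1.1 of García Trillos and Slepčev (2016) gives a lower bound. Almost surely, $\liminf T_n(u_n)\ge c_0\int|\nabla u|$ whenever $n^{-1}\sum_i|u_n(s_i)-u(s_i)|\to0$.

The intercept $u^\circ=(w^2-w)/2$ and the constant slope $1/2$ fit the data exactly. Let $u_n$ be the estimated slope, clipped to $[0,1]$. Minimality gives $T_n(u_n)\le T_n(u^\circ)$ for every $\lambda>0$, and $E\,T_n(u^\circ)\to c_0/4$.

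Here $b_2^*=w$. If the estimator converged to $b^*$, then $\liminf T_n(u_n)\ge c_0$ almost surely along a subsequence. This contradicts Fatou's lemma. ∎
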